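# Characteristic Sets for Grammatical Inference: A Short Proof of the Negative Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gold's model of learning from given data, a learner must answer correctly once its sample contains a characteristic set for the target. De la Higuera (1997) showed that these sets cannot be kept to polynomial size for context-free grammars, linear grammars, simple deterministic grammars or nondeterministic finite automata. His proof draws on the undecidability of grammar equivalence, and on either a co-NP-completeness theorem or the distribution of primes. We give a self-contained proof that needs none of these. One automaton, made of cycles of consecutive lengths and analysed in three lines, settles three of the classes, and de la Higuera's doubling grammar settles the fourth. The proof holds over every non-empty alphabet and makes no complexity assumption.

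**Keywords:** grammatical inference, characteristic sets, polynomial identification, unary automata

## 1. Introduction and related work

There are several ways to say that a grammar can be learned efficiently. One can bound the update time and the errors of an on-line learner (Pitt, 1989), or the work of a learner that asks queries (Angluin, 1988). One can also follow Gold (1978) and bound the amount of well-chosen data after which the learner has to be right. This last criterion is known as *identification in the limit from polynomial time and data*. It is closely related to the teaching model of Goldman & Mathias (1996), and deterministic finite automata meet it.

The main theorem of de la Higuera (1997, Theorems 2–4 and Corollary 2) is that four larger classes do not. He treats them by three different arguments.

- For context-free and linear grammars over at least two letters, he uses the undecidability of equivalence.
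- For simple deterministic grammars, he exhibits a small grammar whose only string is exponentially long. Such doubling grammars also explain the context-free case (see Eyraud et al., 2016), but they are not linear.
- For nondeterministic automata, he assumes $P\ne NP$ and uses the co-NP-completeness of equivalence over one letter. His appendix adds an unconditional example, built from cycles of prime lengths chosen with a theorem on primes in short intervals. Angluin et al. (2022, Theorem 3.1) carry this example over to $\omega$-automata, using instead the fact that there are $\Theta(M/\log M)$ primes up to $M$.

Two observations shorten the proof. First, the lengths of the cycles need not be prime, or even coprime. Only their least common multiple matters, and for consecutive lengths an integral of Nair (1982) bounds it at once. Nair goes on to deduce a bound on the number of primes, but here that would be a detour. Second, the same automaton can be read as a linear grammar. The linear and context-free cases then need no argument of their own, and no second letter.

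Our contribution is this simplification; the ingredients are known. Disjoint cycles are a standard device for unary automata (Stockmeyer & Meyer, 1973; Chrobak, 1986). Lemma 1 is the argument by union of samples used by Goldman & Mathias and by de la Higuera. Lemma 2 is Nair's, and the doubling grammar is de la Higuera's. Everything that the main theorem needs is proved below.

Section 2 fixes notation, Section 3 reduces the problem to the length of separating strings, and Section 4 proves the theorem.

## 2. Definitions

Fix a finite non-empty alphabet $\Sigma$ and a letter $a\in\Sigma$. We write $\lambda$ for the empty string and $a^+$ for $\{a^t:t\ge1\}$. We consider four classes of representations over $\Sigma$.

- $\mathbf{NFA}(\Sigma)$: nondeterministic finite automata, with a set of initial states and without $\lambda$-transitions.
- $\mathbf{CFG}(\Sigma)$: context-free grammars.
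- $\mathbf{LIN}(\Sigma)$: linear grammars, in which no right-hand side has more than one occurrence of a non-terminal.
- $\mathbf{SDG}(\Sigma)$: simple deterministic grammars. Their rules have the form $T\to x\alpha$, where $x\in\Sigma$ and $\alpha$ is a string of at most two non-terminals, and there is at most one rule for each pair $(T,x)$.

As in de la Higuera (1997), the *size* of an automaton is its number of states. The size of a grammar is its number of rules times the greatest length of a rule.

Let $L(R)$ be the language of a representation $R$. A string *separates* $R$ and $R'$ if it lies in exactly one of $L(R)$ and $L(R')$. If no string does, $R$ and $R'$ are *equivalent*.

A *sample* is a finite set of strings, each labelled positive or negative. Its size is the total length of these strings. It is *compatible* with $R$ if $L(R)$ contains all its positive strings and none of its negative ones.

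## 3. Separating strings and characteristic sets

We recall the two properties studied by de la Higuera. In both, $C(R)$ is called the *characteristic set* of $R$.

**Definition 1.** A class $\mathbf R$ is *identifiable in the limit from polynomial time and data* if there are an algorithm $A$ and a polynomial $p$ with the following properties.

1. On any sample, $A$ runs in polynomial time and outputs a compatible member of $\mathbf R$.
2. Each $R\in\mathbf R$ has a compatible sample $C(R)$, of size less than $p(\mathrm{size}(R))$, such that the output of $A$ is equivalent to $R$ on every sample that contains $C(R)$ and is compatible with $R$.

**Definition 2.** A class $\mathbf R$ is *polynomially characterisable* if, for some polynomial $p$, each $R\in\mathbf R$ can be given a compatible sample $C(R)$, of size less than $p(\mathrm{size}(R))$, so that $C(R)\cup C(R')$ is compatible with both $R$ and $R'$ only when they are equivalent.

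In either definition we may enlarge $p$, so we take it to have non-negative integer coefficients. It is then non-decreasing.

**Lemma 1.** *Suppose that $\mathbf R$ satisfies Definition 1 or Definition 2 with polynomial $p$. Then any two non-equivalent $R,R'\in\mathbf R$ of size at most $s$ are separated by a string shorter than $p(s)$.*

**Proof:** Every string in $C(R)\cup C(R')$ is shorter than $p(s)$. If none of them separates $R$ and $R'$, this union is a sample compatible with both. Definition 2 forbids this. So does Definition 1, since the output of $A$ on the union would be equivalent to both $R$ and $R'$. □

## 4. Classes without polynomial characteristic sets

**Lemma 2** (Nair, 1982). *Let $n\ge1$. If a positive integer $t$ is divisible by each of $n+1,\dots,2n+1$, then $t\ge4^n$.*

**Proof:** Expanding $(1-x)^n$ gives

$$
t\int_0^1x^n(1-x)^n\,dx=\sum_{i=0}^n(-1)^i\binom ni\frac{t}{n+1+i}.
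$$

The right side is an integer. The left side is positive, and it is at most $t/4^n$ because $x(1-x)\le1/4$. Hence $t/4^n\ge1$. □

**Theorem 1.** *Over any non-empty alphabet $\Sigma$, none of the classes $\mathbf{NFA}(\Sigma)$, $\mathbf{LIN}(\Sigma)$, $\mathbf{CFG}(\Sigma)$ and $\mathbf{SDG}(\Sigma)$ is polynomially characterisable, and none is identifiable in the limit from polynomial time and data.*

**Proof:** For any polynomial $p$ and constant $c$, we have $p(cn^2)<2^n$ when $n$ is large. By Lemma 1, it is therefore enough to find, in each class and for each $n\ge1$, two non-equivalent representations of size $O(n^2)$ that no string shorter than $2^n$ separates.

*Automata.* Let $N_n$ consist of disjoint cycles of lengths $j=n+1,\dots,2n+1$. The states of cycle $j$ are the residues modulo $j$, and the letter $a$ leads from $r$ to $r+1$. In each cycle, $0$ is the initial state and the non-zero states are the final ones. Thus $N_n$ has $O(n^2)$ states, and

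$$
L(N_n)=\{a^t:\ \text{some } j\in\{n+1,\dots,2n+1\}\text{ does not divide } t\}.
$$

Let $U$ be the two-state automaton for $a^+$. The strings separating $N_n$ and $U$ are the $a^t$ for which $t$ is a positive common multiple of $n+1,\dots,2n+1$. Such strings exist, and by Lemma 2 they all have length at least $4^n$.

*Linear and context-free grammars.* Write $N_n$ and $U$ as grammars, whose non-terminals are the states and a new start symbol $S$. The rules are $S\to q$ for each initial state $q$, $q\to aq'$ for each transition from $q$ to $q'$, and $q\to\lambda$ for each final state $q$. Derivations correspond to accepting paths, so the two languages are unchanged. Both grammars are linear, hence context-free, and have size $O(n^2)$.

*Simple deterministic grammars.* Let $D_n$ have start symbol $T_n$ and rules

$$
T_0\to a,\qquad T_i\to aT_{i-1}T_{i-1}\quad(1\le i\le n).
$$

By induction, $T_i$ generates exactly one string, of length $2^{i+1}-1$. So $D_n$ and $D_{n+1}$ are non-equivalent, have size $O(n)$, and generate no string shorter than $2^n$. □

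## 5. Conclusion

All four negative results follow from two explicit families of one-letter languages. The proof never uses the running time of the learner or the form of its hypotheses. It therefore applies to any function from samples to languages.

Two families are needed in this argument. Over one letter, a simple deterministic grammar has at most one rule per non-terminal, so it generates at most one string. If an automaton with $s$ states accepts just one string, that string is shorter than $s$. Hence no single sequence of pairs of unary languages can serve for both $\mathbf{SDG}$ and $\mathbf{NFA}$.

The same examples cover every normal form that can be reached with a polynomial increase in size, including those of Chomsky and Greibach, because conversion does not change the separating strings.¹

## Notes

1. Besides his main theorem, de la Higuera (1997, Corollary 1) records an extension to *arbitrary computable* normal forms of linear and context-free grammars, for $|\Sigma|\ge2$. We claim no simplification of this extension, and recall his argument for completeness. Let $\nu$ be a computable, language-preserving conversion to the normal form. If the normal-form grammars were polynomially characterisable, Lemma 1 would let us decide whether $G$ and $G'$ are equivalent by testing all strings shorter than $p(\mathrm{size}(\nu G)+\mathrm{size}(\nu G'))$. But equivalence of linear grammars over two or more letters is undecidable (Harrison, 1978). Theorem 1 does not depend on this note.
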